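# Strategic Forwarding Attains the Independence Number Bound, up to a Subpolynomial Factor, on Every Information Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*— In distributed greedy maximization of a monotone submodular function, $n$ agents decide in a fixed order, and each edge of an acyclic information graph $G$ carries one decision. When agents report their own decisions, the efficiency is at most $1/\alpha(G)$, where $\alpha(G)$ is the independence number, and it can be far smaller. We let each agent choose which known decision to forward on each outgoing edge. For every $G$ we construct a deterministic strategy, tailored to $G$, with efficiency at least $1/(\alpha(G)\,n^{o(1)})$. Each message contains at most one decision, labeled with a marginal value and an agent index. A randomized strategy attains the same bound in expectation while each agent broadcasts one unlabeled decision. On some graphs, forwarding raises the efficiency from $n^{-1+o(1)}$ to $n^{-o(1)}$. Among forwarding strategies with greedy selection, the bound is optimal up to the factor $n^{o(1)}$ on transitive graphs and, with high probability, on random graphs.**

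## I. Introduction

Sensor placement, target assignment and multi-robot coverage all ask a team of agents to maximize an objective with diminishing returns; see [1] for a recent survey. If the agents decide one after another, each maximizing its marginal contribution given all earlier decisions, the team obtains at least half of the optimal value [2].

Agents rarely see all earlier decisions. Gharesifard and Smith [3] described what they do see by an information graph. Grimsman, Ali, Hespanha and Marden [4], [5] showed that the efficiency then lies between $1/(1+k^*)$ and $1/\alpha$, where $k^*$ is the fractional clique cover number and $\alpha$ is the independence number. The upper bound reflects a natural obstacle: agents who do not hear one another may duplicate their work. The lower bound is strong only when there are large groups in which every pair is connected. A graph may have neither large independent sets nor large cliques, and then the two bounds can differ by a factor $n^{1-o(1)}$.

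Grimsman, Hespanha and Marden [6] asked whether agents can recover lost efficiency by choosing what to send, including decisions made by others. They studied agents partitioned into cliques, where each clique passes on its decisions of highest marginal value. Later work lets agents pass on additional actions [7] or the whole history of decisions [8], both of which add traffic. To our knowledge, no general guarantee better than $1/(1+k^*)$ was known at one decision per edge.

This paper answers the question of [6] affirmatively for arbitrary graphs. Up to a subpolynomial factor, forwarding removes the need for cliques.

– *Deterministic forwarding:* Every graph admits a strategy with efficiency at least $1/(\alpha\, n^{o(1)})$ that sends at most one labeled decision per edge (Theorem 2). The improvement over the nominal greedy algorithm can be a factor $n^{1-o(1)}$ (Theorem 3).

– *Randomized broadcast:* With a shared random choice made before the run, the same guarantee holds in expectation when each agent sends one unlabeled decision to all its out-neighbors (Theorem 4).

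The strategies are designed offline from the graph, and we do not claim that those attaining $1/(\alpha\, n^{o(1)})$ can be found in polynomial time.

The combinatorial starting point is the theorem of Duchet and Meyniel [9] that an undirected graph has a clique minor of order at least $n/(2\alpha-1)$. Their argument does not suffice here, because information only moves forward in time. Section IV proves a version for acyclic digraphs. We also use ball growing [10], Mirsky's height argument [11], and an extremal choice of subgraph in the spirit of Komlós and Szemerédi [12].

## II. Model

### A. Submodular objectives and information graphs

Let $S$ be finite. We call $f:2^S\to\mathbb R_{\ge0}$ *submodular* if $f(\emptyset)=0$, $f$ is monotone, and

$$\Delta_f(A\mid B):=f(A\cup B)-f(B)$$

is nonincreasing in $B$. For each $B$, the function $\Delta_f(\cdot\mid B)$ is again submodular. We drop the subscript when the function is $f$.

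Each agent $i\in N=\{1,\dots,n\}$ selects a decision $x_i$ from a nonempty action set $X_i\subseteq2^S$. A list of decisions is evaluated through its union, and $x^{\rm opt}$ denotes an optimal profile. We assume $n\ge4$, and $\log$ is to base 2.

An *information graph* is a digraph $G=(N,E)$ in which every edge $(j,i)$ has $j<i$. Cliques and independent sets refer to the underlying undirected graph. In the *nominal* greedy algorithm, each agent maximizes its marginal contribution given the decisions of its in-neighbors. Let $\gamma(G)$ be the infimum of $f(x)/f(x^{\rm opt})$ over all $f$, all action sets and all ways of breaking ties.

**Theorem 1** (Grimsman et al. [4], [5])**:** For every information graph,

$$\frac1{\alpha(G)}\ \ge\ \gamma(G)\ \ge\ \frac1{1+k^*(G)}. \tag{1}$$

### B. Forwarding strategies

Under a *forwarding strategy* $I$, agent $i$ takes three steps at its turn.

1) It reads the messages on its incoming edges. Let $K_i$ be the union of the decisions they contain.

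2) It selects greedily:
$$x_i\in\arg\max_{y\in X_i}\Delta(y\mid K_i). \tag{2}$$

3) On each outgoing edge it sends at most one decision, either $x_i$ or one that it received. The message may carry a *label*, consisting of a marginal value of $f$ and an agent index.

The strategy may depend on $G$. To prepare its messages, an agent evaluates $f$ only on unions of decisions that it holds.

### C. Examples

The nominal algorithm is the strategy in which every agent sends its own decision. The highest-marginal rule of [6] is also a forwarding strategy, once the last agent of each clique is joined to all later agents.

On the path $1\to2\to3$, agent 2 may send $x_1$ in place of $x_2$. Agents 1 and 3 then behave as neighbors, but $x_2$ goes unreported. This is the basic tradeoff: forwarding creates new links only by spending existing ones.

### D. Efficiency

Define $\gamma(G,I)$ as we defined $\gamma(G)$, with the agents following $I$. For a randomized strategy, the instance is fixed first and $f(x)$ is replaced by its expectation. Let $\gamma^*(G)$ be the supremum of $\gamma(G,I)$ over all forwarding strategies, randomized or not.

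Since $K_i$ is a union of actual decisions, submodularity and (2) give, for every $T\subseteq N$,

$$f(x^{\rm opt}_T)\le f(x)+\sum_{i\in T}\Delta(x_i^{\rm opt}\mid x)\le f(x)+\sum_{i\in T}\Delta(x_i\mid K_i). \tag{3}$$

## III. The Benefit of Forwarding

Throughout, let

$$L(n)=2^{\,c\,(\log n)^{2/3}(\log\log n)^{1/3}}=n^{o(1)},$$

where $c$ is a sufficiently large absolute constant.

**Theorem 2:** Every information graph $G$ admits a deterministic forwarding strategy $I$ with

$$\gamma(G,I)\ge\frac1{\alpha(G)\,L(n)}. \tag{4}$$

We discuss the statement before proving it. The nominal algorithm can never exceed $1/\alpha(G)$, and forwarding comes within $n^{o(1)}$ of this value on every graph. The next result shows how much can be gained.

**Theorem 3:** There is an infinite family of information graphs on which $\gamma(G)\le n^{-1+o(1)}$, while a deterministic forwarding strategy has $\gamma(G,I)\ge n^{-o(1)}$.

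Efficiency $1/n$ requires no communication at all. On these graphs, then, the edges are almost worthless under the nominal algorithm, while under forwarding they are within $n^{o(1)}$ of full information.

For upper bounds, let $w(G)$ be the largest number of agents of which no two are joined by a directed path, and let $d=|E|/n$.

**Proposition 1:** For every information graph, $\gamma^*(G)\le\min\{1/w(G),\ (4d+2)/n\}$.

**Corollary 1:**

(a) If $G$ is transitive, then $1/(\alpha(G)L(n))\le\gamma^*(G)\le1/\alpha(G)$.

(b) For every $G$, the same two bounds hold for the minimum of $\gamma^*(G[W])$ over nonempty $W\subseteq N$.

(c) If each edge $(j,i)$ with $j<i$ is present independently with probability $\theta\ge1/n$, then with probability tending to one,
$$\frac{\theta}{4L(n)\ln n}\le\gamma^*(G)\le6\theta .$$

By (c) and Proposition 1, a random network is within $n^{o(1)}$ of the best network with the same number of edges.

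Two limitations should be noted. The bound (4) is asymptotic, and for small $n$ it is weaker than (1). Also, (4) is not tight on every graph: the clique structures of [6] can beat $1/\alpha(G)$.

### A. Proof for Theorem 2

As in [6], we arrange agents in a sequence of groups, each of which sends its most valuable information to all later groups. Our groups are not cliques, so the construction is repeated inside each of them. The links between groups must also be built from the edges of $G$.

For nonempty $W\subseteq N$, write $\alpha(W)=\alpha(G[W])$ and $\rho(W)=|W|/\alpha(W)$. Fix the parameters

$$\lambda=\lceil\log n\rceil,\qquad \epsilon=\Big(\frac{\log\lambda}{\lambda}\Big)^{1/3}\in(0,1),\qquad r=\Big\lceil\big(2^{14}\lambda^3/\epsilon\big)^{1/\epsilon}\Big\rceil,$$

$$\mu=(2^9\lambda^3r)^{1/\epsilon},\qquad \Theta=2^{11}\lambda r^2\mu^2 .$$

We have $\log\Theta=O(\epsilon^{-2}\log\lambda)$ and $\epsilon^{-2}\log\lambda=\epsilon\lambda=\lambda^{2/3}(\log\lambda)^{1/3}$. Hence, for $c$ large enough,

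$$6\Theta n^\epsilon/\epsilon\le L(n). \tag{5}$$

#### 1) Trees and chains

The first lemma is the Duchet–Meyniel argument [9], carried out in the order of the agents.

**Lemma 1:** Let $z\in Y\subseteq N$. Then $G[Y]$ contains a tree $B$, directed away from $z$, with fewer than $2\alpha(Y)$ agents, such that every agent $v\ne z$ reachable from $z$ in $G[Y]$ has an in-neighbor in $B$. The same holds with all edges reversed.

*Proof:* Start with $B=\{z\}$ and scan the reachable agents $v\neq z$ in increasing order. We maintain that every scanned agent has an in-neighbor in $B$.

If $v$ has none, let $u$ precede $v$ on a path from $z$ in $G[Y]$. Then $u\notin B$, so $u$ was scanned earlier and has an in-neighbor in $B$. Attach $u$ to that in-neighbor and attach $v$ to $u$.

Just before this step, all agents of $B$ precede $v$ and none is adjacent to it. Thus $z$ and the agents $v$ that trigger a step form an independent set, and $|B|\le2\alpha(Y)-1$. ∎

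For the next two lemmas, fix $Y\subseteq N$. Write $u\preceq v$ if $u=v$ or $G[Y]$ has a path from $u$ to $v$, and write $u\prec v$ if in addition $u\ne v$. Between sets, these relations are required of all pairs.

**Lemma 2:** Every nonempty $U\subseteq Y$ contains agents $a,z$ and a set $A$ such that $a\preceq A\preceq z$ and $\rho(A)\ge\rho(U)/(32\lambda^2)$.

*Proof:* For $v\in U$, define

$$\mathrm{An}(v)=\{u\in U:u\preceq v\},\qquad \mathrm{De}(v)=\{u\in U:v\preceq u\},\qquad \psi(v)=\ln\frac{|\mathrm{An}(v)|}{|\mathrm{De}(v)|}.$$

Let $\eta=1/(4\lambda)$. The range $[-\ln n,\ln n]$ of $\psi$ is covered by at most $8\lambda^2$ intervals of length $\eta$. So $\psi$ varies by at most $\eta$ on some $U_1\subseteq U$ with $|U_1|\ge|U|/(8\lambda^2)$.

If $(u,v)$ is an edge inside $U_1$, then $\mathrm{An}(u)\subseteq\mathrm{An}(v)$ and $\mathrm{De}(v)\subseteq\mathrm{De}(u)$. In each inclusion the sizes differ by a factor of at most $e^\eta$. Therefore the uniform distributions on $\mathrm{An}(u)$ and $\mathrm{An}(v)$ are within total variation distance $\eta$, and likewise for $\mathrm{De}$.

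Now ignore directions in $G[U_1]$ and repeat the following until no agent remains. Pick a remaining agent, and let $B_j$ be the ball of radius $j$ around it in the remaining graph. Take the least $j$ with $|B_{j+1}|\le2|B_j|$, which satisfies $j\le\lambda$. Record $B_j$ and delete $B_{j+1}$.

The recorded balls contain at least half of $U_1$. No edge joins two of them, so their independence numbers sum to at most $\alpha(U)$. Some recorded ball $B$ therefore has

$$\rho(B)\ge\frac{|U_1|}{2\alpha(U)}\ge\frac{\rho(U)}{16\lambda^2}.$$

Let $o$ be its center. Draw $a$ uniformly from $\mathrm{An}(o)$ and $z$ uniformly from $\mathrm{De}(o)$. For each $v\in B$, each of the events $a\preceq v$ and $v\preceq z$ fails with probability at most $\lambda\eta=1/4$. Hence, for some $a$ and $z$, the set $A=\{v\in B:a\preceq v\preceq z\}$ contains at least half of $B$. ∎

**Lemma 3:** Let $m\ge1$ be an integer, and suppose that $\delta:=\rho(Y)/(64\lambda^2m)\ge1$. Then $Y$ contains sets $A_1\prec\dots\prec A_m$ with $\rho(A_b)\ge\delta$ for all $b$.

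*Proof:* Let $h(v)$ be the largest $j\ge0$ for which there are sets $A_1\prec\dots\prec A_j\preceq v$, each with $\rho(A_b)\ge\delta$. Suppose that $h<m$ everywhere. Then $h$ is constant on a set $U$ with $|U|\ge|Y|/m$, so $\rho(U)\ge64\lambda^2\delta$.

Lemma 2 gives $a,z\in U$ and $a\preceq A\preceq z$ with $\rho(A)\ge2\delta$. Since $|A|\ge2$, we have $\rho(A\setminus\{a\})\ge\delta$. Appending $A\setminus\{a\}$ to a longest chain for $a$ gives $h(z)>h(a)$, a contradiction. ∎

#### 2) Clusters and channels

Lemma 3 supplies paths between groups, but those paths might all pass through a single agent. We now obtain many disjoint routes.

A *connector* consists of an in-tree and an out-tree in $G$ that share their root and no other agent. It *links* $u$ to $v$ if $u$ has an out-neighbor in the in-tree and $v$ has an in-neighbor in the out-tree.

Call a nonempty set $V$ *critical* if

$$\rho(A)|A|^{-\epsilon}\le\rho(V)|V|^{-\epsilon}\quad\text{for all nonempty }A\subseteq V. \tag{6}$$

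**Lemma 4:** Let $V$ be critical, with $\nu=|V|$ and $H=\rho(V)\ge\Theta$, and put $q=\lfloor H/\Theta\rfloor$. There are an integer $s\le\nu/r$, disjoint *clusters* $C_1,\dots,C_r\subseteq V$, and pairwise disjoint connectors in $V\setminus\bigcup_bC_b$ with the following properties.

(i) For every $b$, $\ s/2\le|C_b|\le s$ and $\alpha(C_b)\le2^{10}\lambda^3rs/H$.

(ii) The set $R$ of agents in the connectors has $|R|\le s/(16r)$.

(iii) The connectors are partitioned into *channels* $(b,t)$, where $1\le b<r$ and $1\le t\le q$. For all $u\in C_b$, all $v\in C_{b'}$ with $b'>b$, and all $t$, some connector in channel $(b,t)$ links $u$ to $v$.

*Proof:* *Step 1: a subgraph that tolerates deletions.* Let $\mathrm{pairs}(Y)$ count the pairs $u<v$ joined by a directed path in $G[Y]$. Choose $Y\subseteq V$ to minimize $\mathrm{pairs}(Y)-\nu|Y|$.

Comparison with $V$, for which $\mathrm{pairs}(V)\le\nu^2/2$, gives $|Y|\ge\nu/2$. Hence $\rho(Y)\ge H/2$. Comparison with $Y\setminus D$ gives

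$$\mathrm{pairs}(Y)-\mathrm{pairs}(Y\setminus D)\le\nu|D|\qquad\text{for all }D\subseteq Y. \tag{7}$$

*Step 2: a chain of large sets.* Apply Lemma 3 to $Y$ with $m=4\lambda r$. Its hypothesis holds because $\delta\ge H/(2^9\lambda^3r)\ge1$. By (6), every resulting set satisfies

$$(|A_b|/\nu)^\epsilon\ge\delta/H\ge1/(2^9\lambda^3r),$$

so $|A_b|\ge\nu/\mu$.

The sizes fall into at most $2\lambda$ dyadic ranges. Thus $2r$ of the sets have sizes in one range $[s,2s)$, with $s$ a power of two. Trim these to exactly $s$ agents each and rename them

$$P_1\prec Z_1\prec P_2\prec Z_2\prec\dots\prec P_r\prec Z_r.$$

We have $\nu/(2\mu)\le s\le\nu/(2r)$ and $\alpha(P_b)\le2s/\delta\le2^{10}\lambda^3rs/H$.

*Step 3: connectors.* Put $\beta=s^2/(16r\nu)$. Fix $b<r$ and $D\subseteq Y$ with $|D|\le\beta$. Say that $z\in Z_b$ *misses* $v$ in either of two cases:

- $v\in P_b$, and $G[Y\setminus D]$ has no path from $v$ to $z$;
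- $v\in P_{b'}$ for some $b'>b$, and $G[Y\setminus D]$ has no path from $z$ to $v$.

Each miss is a distinct pair lost by deleting $D$. By (7), some $z\in Z_b$ misses at most $\nu\beta/s=s/(16r)$ agents. This $z$ is not in $D$, since otherwise it would miss all of $P_b$.

Apply Lemma 1 in $G[Y\setminus D]$ from $z$, in both directions. By acyclicity, the two trees meet only at $z$. They form a connector that avoids $D$ and has at most $4\alpha(V)=4\nu/H$ agents. It links $u\in P_b$ to $v\in P_{b'}$, for $b'>b$, whenever its root misses neither.

Build $8\lambda q$ such connectors for each $b<r$, one at a time, with $D$ the union of all connectors built so far. This is allowed because their total size is at most

$$r\cdot8\lambda q\cdot\frac{4\nu}{H}\le\frac{32\lambda r\nu}{\Theta}=\frac{\nu}{64r\mu^2}\le\beta .$$

Since $\beta\le s/(16r)$, property (ii) follows.

*Step 4: from most pairs to all pairs.* Call an agent *bad* if, for some $b$, it is missed by more than a quarter of the connectors built for $b$. Each $b$ creates at most $s/(4r)$ bad agents, so there are at most $s/4$ in all. Let $C_b$ be $P_b$ with the bad agents and the agents of $R$ removed. Then (i) holds.

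For $u\in C_b$ and $v\in C_{b'}$ with $b'>b$, at least $4\lambda q$ of the connectors built for $b$ link $u$ to $v$. Assign each connector built for $b$ to one of the channels $(b,1),\dots,(b,q)$, independently and uniformly. A given triple $(u,v,t)$ violates (iii) with probability at most $(1-1/q)^{4\lambda q}\le e^{-4\lambda}$. There are at most $n^3\le2^{3\lambda}$ triples, so some assignment satisfies (iii). ∎

#### 3) Combining forwarding rules

A *scheme* is a deterministic rule for the messages on some edges among a set of participants, obeying step 3 of Section II-B. It takes as input a submodular function $g$ that the participants can evaluate, and it treats their decisions as arbitrary. Each participant $v$ ends with a *digest* $T_v$. This is a list of decisions, each of them its own or received through the scheme.

We call the rule an *$(\ell,a)$-scheme for $Q$*, where $Q$ is a set of participants, if every digest has at most $\ell$ entries and

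$$\sum_{v\in Q}\Delta_g(x_v\mid K_v)\le a\,\max_vg(T_v) \tag{8}$$

for all $g$ and all decisions. Here $K_v$ counts only decisions received through the scheme, and the maximum is over all participants. We call $a$ the *cost*. A scheme *on* $W$ is a scheme for $W$ whose participants are exactly $W$.

Two constructions are immediate.

- *Trivial scheme.* Send nothing and let $T_v=(x_v)$. This is a $(1,|W|)$-scheme on $W$.
- *Parallel composition.* Run several schemes that use disjoint sets of edges, and let each agent keep its most valuable digest. Receiving more decisions only lowers marginal values. The result is therefore a scheme for the union of the sets $Q$, and the costs add.

The third construction combines $r$ schemes at the cost of one.

**Lemma 5:** In the setting of Lemma 4, let $\ell'\le q$, and suppose that there is an $(\ell',a)$-scheme on each $C_b$. Then there is an $(r\ell',a)$-scheme for $Q=\bigcup_bC_b$ with participants $Q\cup R$. The only edges inside $R$ that it uses are edges of the connectors' trees.

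*Proof:* We define lists $T^1,\dots,T^r$ in turn. Suppose that every agent of $C_b$ receives $T^1,\dots,T^{b-1}$ on its incoming edges, which is vacuous for $b=1$. The cluster runs its own scheme with the function

$$g_b=\Delta_g(\cdot\mid T^1,\dots,T^{b-1}).$$

Each $u\in C_b$ obtains a digest $T_u$ and forms the label $(g_b(T_u),u)$. Labels are compared lexicographically. Let $T^b$ be the digest with the largest label in $C_b$.

For $b<r$ and $t\le\ell'$, each connector in channel $(b,t)$ operates as follows.

1) Each $u\in C_b$ that has an out-neighbor in the in-tree sends to one such neighbor its label and the $t$-th entry of $T_u$, if that entry exists.

2) Each agent of the in-tree keeps the message with the largest label that it received in this connector, and passes it toward the root.

3) The message kept by the root travels down the out-tree. Each agent of the out-tree also sends it to its out-neighbors in $C_{b+1},\dots,C_r$.

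An agent $v$ in a later cluster keeps the message with the largest label from each channel. By (iii), some connector of channel $(b,t)$ links the owner of $T^b$ to $v$, and no label from $C_b$ exceeds that owner's label. So $v$ recovers exactly $T^b$, as the later clusters require.

The connectors are disjoint from each other and from the clusters, so no edge carries two messages. By submodularity and (8) for each cluster,

$$\sum_{v\in Q}\Delta_g(x_v\mid K_v)\le a\sum_{b=1}^rg_b(T^b)=a\,g(T^1,\dots,T^r).$$

Give $v\in C_b$ the new digest $(T^1,\dots,T^{b-1},T_v)$, and give the agents of $R$ empty digests. The owner of $T^r$ then holds $(T^1,\dots,T^r)$, which proves (8). ∎

#### 4) The recursion

We need one elementary estimate. Suppose that sets $Q$ are removed one after another from a shrinking set $U\subseteq W$, possibly along with other agents. If $|U|$ denotes the size just before each removal, then

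$$\sum|Q|\,|U|^{\epsilon-1}\le\sum_{j=1}^{|W|}j^{\epsilon-1}\le\frac{|W|^\epsilon}{\epsilon}. \tag{9}$$

**Lemma 6:** For every nonempty $W\subseteq N$ and integer $\ell\ge1$, there is a scheme on $W$ with digests of length at most $\ell$ and cost at most

$$\kappa(W,\ell):=|W|^\epsilon\Big(\frac{r|W|}{\ell}+4\Theta\,\alpha(W)\Big).$$

*Proof:* We use induction on $|W|$, for all $\ell$ at once. If $\ell\le r$, the trivial scheme suffices, so assume $\ell>r$. Write $\kappa=\kappa(W,\ell)$.

Start with $U=W$ and repeat the following while $|U|^{1-\epsilon}>\Theta\,\alpha(W)$. Choose a nonempty $V\subseteq U$ maximizing $\rho(V)|V|^{-\epsilon}$. Then $V$ is critical, and with $\nu=|V|$ and $H=\rho(V)$,

$$H\nu^{-\epsilon}\ge\frac{|U|^{1-\epsilon}}{\alpha(W)}>\Theta. \tag{10}$$

Apply Lemma 4 to $V$ and put $\ell'=\min\{\lfloor\ell/r\rfloor,q\}\geq 1$. By induction, each cluster has a scheme with digests of length at most $\ell'$ and cost at most $\kappa(C_b,\ell')$. Combine these schemes by Lemma 5, and remove $Q\cup R$ from $U$.

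The agents of $W$ are thus split into three kinds, and we bound the cost of each.

*Agents in clusters.* We have $1/\ell'\le2r/\ell+2\Theta/H$. By property (i), the cost of one iteration is at most

$$
\begin{aligned}
\max_b\kappa(C_b,\ell')&\le s^\epsilon\,rs\Big(\frac1{\ell'}+\frac{2^{12}\lambda^3\Theta}{H}\Big)\\
&\le r^{-\epsilon}\nu^\epsilon\,|Q|\Big(\frac{4r}{\ell}+\frac{2^{14}\lambda^3\Theta}{H}\Big)\\
&\le r^{-\epsilon}\,|Q|\Big(\frac{4r|W|^\epsilon}{\ell}+2^{14}\lambda^3\Theta\,\alpha(W)\,|U|^{\epsilon-1}\Big).
\end{aligned}
$$

The second line uses $s\le\nu/r$ and $rs\le2|Q|$, and the third uses (10). By (9) and $r^{-\epsilon}\le\epsilon/(2^{14}\lambda^3)$, the sum over all iterations is at most $\kappa/4$.

*Agents left in $U$.* When the loop ends, $|U|\le\Theta\,\alpha(W)|U|^\epsilon\le\kappa/4$. These agents use the trivial scheme.

*Agents in connectors.* In each iteration $|R|\le|Q|/r$, so there are at most $|W|/r$ such agents in total. The edges already used among them form a forest. Two-color this forest, obtaining sets $R'$ and $R''$ that contain no used edge.

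Apply the induction hypothesis to each nonempty color class, with the same $\ell$. Each class has at most $|W|/r$ agents, so its cost is at most $r^{-\epsilon}\kappa\le\kappa/4$.

All these schemes use disjoint sets of edges. Their parallel composition is a scheme on $W$ of cost at most $\kappa$. ∎

To finish, apply Lemma 6 with $W=N$, $\ell=n$ and $g=f$, and let the agents select by (2). Every digest has value at most $f(x)$. By (3) and (8),

$$f(x^{\rm opt})\le\big(1+n^\epsilon(r+4\Theta\,\alpha(G))\big)f(x)\le6\Theta n^\epsilon\alpha(G)\,f(x).$$

Together with (5), this proves Theorem 2. ∎

### B. Proof for Theorem 3

We use the Ramsey graph of Frankl and Wilson [13] and its low-rank representation over a finite field, as in [14]. Let $p$ be prime. The agents are the subsets of $\{1,\dots,p^3\}$ of size $p^2-1$, in any order. Two agents $A$ and $B$ are adjacent if $|A\cap B|\not\equiv-1\pmod p$.

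Put $M=\binom{p^3}{p-1}$. Since $n\ge p^{p^2-1}$ and $M\le p^{3(p-1)}$, we have $M\le n^{3/(p+1)}=n^{o(1)}$.

*Forwarding.* The Ray-Chaudhuri–Wilson theorem [15] states that a family of equal-sized subsets of an $m$-set, whose pairwise intersections take $j$ distinct sizes, has at most $\binom mj$ members. In an independent set, all pairwise intersections have sizes in $\{p-1,2p-1,\dots,p^2-p-1\}$, a set of $p-1$ values. Hence $\alpha(G)\le M$, and Theorem 2 gives $\gamma(G,I)\ge n^{-o(1)}$.

*The nominal algorithm.* Let $\varphi_A\in\mathbb F_p^M$ indicate which $(p-1)$-sets are contained in $A$. Then

$$\langle\varphi_A,\varphi_B\rangle=\binom{|A\cap B|}{p-1}\bmod p,$$

which is nonzero exactly when $|A\cap B|\equiv-1\pmod p$. So $\varphi_A$ is orthogonal to the vectors of all its neighbors but not to itself. In particular, it lies outside their span.

Give agent $A$ the two actions $\{u_A\}$ and $\{v_A\}$, and define

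$$f(J)=\operatorname{rank}\{\varphi_A:u_A\in J\}+|\{A:v_A\in J\}|.$$

Both actions have marginal value 1 given the decisions of the agent's in-neighbors. Every agent may therefore choose $\{u_A\}$, for a total value of at most $M$. Choosing every $\{v_A\}$ gives $n$. Thus $\gamma(G)\le M/n=n^{-1+o(1)}$. ∎

### C. Proofs for Proposition 1 and Corollary 1

The instances follow the pattern of [3], [4], in which a redundant action ties with a private one.

For the first bound, take $w(G)$ agents with no directed path between any two. Give each such agent $i$ the actions $\{u\}$ and $\{v_i\}$, give all other agents only the empty action, and let $f(J)=|J|$. The chosen agents can receive only empty decisions, so all of them may select $\{u\}$. The value is then 1, while the optimum is $w(G)$.

For the second bound, let $m=\lfloor2d\rfloor+1$ and

$$f(J)=\min\{m,|\{i:u_i\in J\}|\}+|\{i:v_i\in J\}|.$$

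At least half of the agents have in-degree below $m$. Give each of them the actions $\{u_i\}$ and $\{v_i\}$, and give every other agent only $\{u_i\}$. An agent that receives fewer than $m$ decisions sees marginal value 1 for $\{u_i\}$, so every agent may select $\{u_i\}$. The value is at most $2d+1$, while the optimum is at least $n/2$. Both arguments hold for every realization of a randomized strategy. This proves Proposition 1.

Part (a) of the corollary holds because $w(G)=\alpha(G)$ in a transitive graph. In part (b), the lower bound follows from Lemma 6 applied to $W$ with $\ell=n$. The upper bound follows by taking $W$ to be a maximum independent set.

For part (c), the expected number of independent sets of size $j=\lceil3\theta^{-1}\ln n\rceil+1$ is at most $(ne^{-\theta(j-1)/2})^j\le n^{-j/2}$. So $\alpha(G)\le4\theta^{-1}\ln n$ with probability tending to one. By Chebyshev's inequality, $d\le\theta n$ with probability tending to one. Now apply Theorem 2 and Proposition 1. ∎

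## IV. Broadcast Strategies

The strategy of Theorem 2 uses labels and sends different decisions on different edges. A shared random choice removes both requirements. A *broadcast strategy* is a forwarding strategy in which each agent sends the same unlabeled decision on all its outgoing edges.

**Theorem 4:** Every information graph admits a randomized broadcast strategy $I$, whose routing does not depend on $f$, with

$$\gamma(G,I)\ge\max\Big\{\frac1{\alpha(G)L(n)},\ \frac1{4\alpha(G)^2(1+\ln n)}\Big\}. \tag{11}$$

A strategy attaining the second bound can be found in polynomial time.

The second bound is the stronger one when $\alpha(G)$ is small. For example, graphs with bounded independence number have efficiency $\Omega(1/\log n)$, whatever their clique cover number.

A *relay clique* in $W$ is a set $T$ of *speakers* together with pairwise disjoint sets $B_u\subseteq W$, one for each $u\in T$, such that:

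- $u\in B_u$, and every agent of $B_u$ is reachable from $u$ inside $G[B_u]$;
- for speakers $u<v$, the agent $v$ has an in-neighbor in $B_u$.

This is a clique minor that respects the order of the agents. The following is our analogue of the Duchet–Meyniel theorem.

**Lemma 7:** Every nonempty $W\subseteq N$ contains a relay clique with at least

$$\phi(W):=\frac{|W|^{1-\epsilon}}{2\Theta\,\alpha(W)}$$

speakers. It also contains one with at least $|W|/(2\alpha(W)^2)$ speakers, which can be found in polynomial time.

*Proof:* For the first claim, use induction on $|W|$. If $\phi(W)\le1$, one speaker suffices. Otherwise choose a nonempty $V\subseteq W$ maximizing $\phi$. This set is critical and has $H\ge2\Theta\,\phi(V)>\Theta$. So Lemma 4 applies, with $q\ge H/(2\Theta)\ge\phi(V)$. By property (i) and $s\le\nu/r$,

$$\phi(C_b)\ge\frac{Hs^{-\epsilon}}{2\Theta\cdot2^{11}\lambda^3r}\ge\frac{r^\epsilon}{2^{11}\lambda^3}\cdot\frac{\phi(V)}r\ge\frac{\phi(V)}r .$$

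By induction, discarding speakers if necessary, each $C_b$ contains a relay clique with exactly $\lceil\phi(V)/r\rceil\le q$ speakers. For $b<r$, let $u$ be the $t$-th speaker of $C_b$. Add to $B_u$ all agents of channel $(b,t)$ that are reachable from $u$ through agents of that channel.

The sets $B_u$ remain disjoint. By (iii), every speaker in a later cluster has an in-neighbor in $B_u$. We obtain a relay clique with at least $\phi(V)\ge\phi(W)$ speakers.

For the second claim, repeatedly take the first remaining agent $u$ of $W$, build its tree $B_u$ by Lemma 1 in the remaining graph, and delete $B_u$. This produces at least $|W|/(2\alpha(W))$ roots.

Write $u\sqsubset v$ if the root $v\ne u$ was reachable from $u$ in the remaining graph when $u$ was chosen. This relation is a strict partial order, because the remaining graph only shrinks. Adjacent roots are comparable, so every antichain has at most $\alpha(W)$ members. By Mirsky's theorem [11], the roots can be covered by as many antichains as a longest chain has members. A longest chain therefore has at least $|W|/(2\alpha(W)^2)$ members, and by Lemma 1 it is a relay clique. All these steps take polynomial time. ∎

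*Proof for Theorem 4:* Start with $U=N$. Repeatedly find a relay clique in $U$ and remove its speakers from $U$. This partitions $N$ into the speaker sets of some number $J$ of relay cliques.

With the first claim of Lemma 7, each speaker set $T$ satisfies $1\le2\Theta\,\alpha(G)|T||U|^{\epsilon-1}$. By (9), $J\le2\Theta\,\alpha(G)n^\epsilon/\epsilon$. With the second claim, the same summation with exponent $-1$ gives $J\le2\alpha(G)^2(1+\ln n)$.

Before the run, choose one of the $J$ relay cliques uniformly at random. Every agent in a set $B_u$ of that clique broadcasts $x_u$, which is its own decision or is received from an in-neighbor in $B_u$. All other agents broadcast their own decisions.

Each speaker then receives the decisions of all earlier speakers. For the chosen speaker set $T$, it follows that

$$\sum_{v\in T}\Delta(x_v\mid K_v)\le f(x_T)\le f(x),$$

and (3) gives $f(x_T^{\rm opt})\le2f(x)$. The speaker sets partition $N$ and $f$ is subadditive, so summing over the $J$ choices yields $f(x^{\rm opt})\le2J\,\mathbb E[f(x)]$. The two bounds on $J$, together with (5), give (11). ∎

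## V. Conclusion

Choosing which decision to forward gives the greedy algorithm efficiency at least $1/(\alpha(G)\,n^{o(1)})$ on every information graph, with at most one decision per edge. Deterministically, this requires a label on each message. With shared randomness, an unlabeled broadcast suffices. The gain over the nominal algorithm can be a factor $n^{1-o(1)}$.

Three questions remain open: whether $L(n)$ can be made polylogarithmic, whether a strategy attaining (4) can be designed in polynomial time, and which parameter determines $\gamma^*(G)$ when forwarding beats $1/\alpha(G)$.
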